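\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathcal I}
\newcommand{\eps}{\varepsilon}

\title{The critical bid-ask spread for portfolio-consumption problems in the diffusion limit of Markov-modulated pure-jump models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a stock price with bounded jumps at the transition times of an observed, irreducible, finite-state Markov chain. Under Kac's scaling with parameter $n$ the price converges to a geometric Brownian motion, but optimal expected utility need not converge to Merton's value. We determine which vanishing bid-ask spreads $s_n$ restore convergence. For utility functions that satisfy the Inada conditions and grow at most like a power less than one, convergence holds if and only if $s_n\ge\Delta/n+\theta_*/n^2-o(n^{-2})$. The constants come from two Poisson equations and do not depend on preferences. We also identify the limits below this threshold. For logarithmic utility, a Merton proportion other than $0$ and $1$, and $s_n-\Delta/n\gg n^{-3/2}$, the utility loss follows the classical two-thirds law with $s_n$ replaced by $s_n-\Delta/n$.
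\end{abstract}

\section{Introduction}

This paper asks what becomes of the portfolio-consumption problem of L\'opez and Serrano \cite{LS} when regimes switch quickly. In their model the stock moves deterministically between the transitions of a Markov chain and jumps at each transition. With two regimes this is the jump-telegraph model. One argument in favour of such models is that they approximate the Black--Scholes model under Kac's scaling \cite{Kac,LR,Rat}, in which switching rates are of order $n^2$, velocities of order $n$ and jumps of order $1/n$.

For an investor the approximation usually fails. The current regime predicts a price move of order $1/n$, and this prediction can be traded on some $n^2$ times. A wide enough bid-ask spread makes such trades unprofitable. We ask how wide it must be for the investor's problem to converge to Merton's, and what the limit is when the spread is narrower.

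Kreps and Schachermayer \cite{KS} prove convergence of optimal utility for random walks with bounded steps and utilities of asymptotic elasticity less than one. Bayraktar, Dolinsky and Guo \cite{BDG} treat general frictionless markets, assuming convergence of martingale measures. Closest to our question is the work of Bayraktar, Dolinskyi and Dolinsky \cite{BDD}. They prove convergence for continuous prices under a \emph{fixed} proportional cost, and give an example in which it fails without costs. For vanishing costs, Klein, L\'epinette and Ostafe \cite{KLO} characterize the absence of asymptotic arbitrage by contiguity, and Kusuoka \cite{Kus} shows that costs of the order of one price step change the limit of superreplication prices. These works do not locate the threshold for convergence of optimal utility or describe the limits near it, and we know of no other work that does.

We assume bounded jumps, an observed irreducible chain, and Inada utilities bounded above by a power less than one. The main result, Theorem \ref{main}, concerns logarithmic spreads $s_n\to0$, written as
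\[
s_n=\frac{\Delta}{n}+\frac{\theta_n}{n^2}.
\]
Here $\Delta$ is the oscillation of the solution of a Poisson equation for the chain. A second Poisson equation gives a number $\theta_*$, and there are three cases.
\begin{itemize}
\item If $\liminf\theta_n\ge\theta_*$, the value converges to Merton's value. This condition is also necessary.
\item If $\theta_n\to\theta\in(-\infty,\theta_*)$, the value converges to that of a larger Black--Scholes market. It contains the limiting stock and a second, independent asset with Sharpe ratio $\kappa(\theta)>0$.
\item If $\theta_n\to-\infty$, the value converges to the supremum of the utility functional.
\end{itemize}
The second asset is the trace left by rapid round trips in the stock. Its Sharpe ratio is given by a finite system of equations. In the generic case, and always for two regimes, it is an explicit multiple of $\theta_*-\theta$. For logarithmic utility we also find the rate of convergence, provided that $s_n-\Delta/n\gg n^{-3/2}$ and the Merton proportion is neither $0$ nor $1$.

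We use the martingale approach with a shadow price inside the spread, as in \cite{CK,KM}. Correcting a process by the solution of a Poisson equation is standard in averaging theory \cite{EK}, and our first correction is an instance of Stoikov's micro-price \cite{Sto}. Threshold rules for trading a fast signal under linear costs appear in \cite{dL}. Our second correction solves a double obstacle problem, as suggested by the known link between bounded-variation control and Dynkin games \cite{KW}. The new step is to turn that solution into a finite Markov chain which gives both the shadow price and the trading strategy, for all admissible utilities at once.

Section 2 sets up the scaled markets and the investor's problem. Section 3 constructs the shadow price and proves the main result. Section 4 computes $\kappa$ and treats telegraph processes and frictionless markets. Section 5 deals with logarithmic and fractional power utility.

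\section{Market model, Kac's scaling and portfolio-consumption problem}

Fix $T>0$. Let $\eps(\cdot)$ be an irreducible Markov chain on $\I=\{0,\dots,m-1\}$, $m\ge2$, with generator $Q$, exit rates $\lambda_i$, jump probabilities $p_{ij}$ and stationary law $\nu$. We write $\bar u=\sum_i\nu_iu_i$ for $u\in\R^m$. Each regime has real parameters $a_i,\mu_i,r_i$ and a jump-size distribution $F_i$ with bounded support in $\R$.

In the $n$-th market the regime is $\eps^n(t)=\eps(n^2t)$. Each transition out of $i$ carries a mark with law $F_i$, independent of the past and of the new regime. Let $\gamma^n$ be the counting measure of the marks. The money account and the stock satisfy
\begin{equation}\label{S}
dB^n_t=r_{\eps^n(t)}B^n_t\,dt,\qquad
dS^n_t=S^n_{t-}\Bigl[(na_{\eps^n(t)}+\mu_{\eps^n(t)})\,dt+\frac1n\int_\R y\,\gamma^n(dy,dt)\Bigr],
\end{equation}
with $B^n_0=S^n_0=1$. We take $n$ large, so that $S^n>0$, and put $\tilde S^n=S^n/B^n$. The filtration is generated by the regime and the marks. For $m=2$ it is the filtration of \cite{LS}; for $m\ge3$ we assume that the regime is observed. The initial regime is fixed and arbitrary, and we often drop the superscript $n$.

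Let $d_i=a_i+\lambda_i\int y\,F_i(dy)$, so that the expected return in regime $i$ is $nd_i+\mu_i$. A diffusion limit requires $\bar d=0$. In that case there is a unique $h\in\R^m$ with
\[
Qh=-d,\qquad \min_ih_i=0 .
\]
We define
\begin{equation}\label{sigma}
\sigma_i^2=\lambda_i\sum_jp_{ij}\int(y+h_j-h_i)^2F_i(dy),\qquad
b_i=\mu_i-r_i+\frac12\Bigl(\sigma_i^2-\lambda_i\int y^2F_i(dy)\Bigr).
\end{equation}

\begin{assumption}\label{A1}
We have $\bar d=0$, and $\sigma_i>0$ for every $i$.
\end{assumption}

The second condition holds whenever $F_i$ is not a point mass. Put $\bar\sigma^2=\sum_i\nu_i\sigma_i^2$. We shall see that $S^n$ converges to a geometric Brownian motion with excess return $\bar b$ and volatility $\bar\sigma$. Its Merton proportion and squared Sharpe ratio are
\[
\pi_*=\bar b/\bar\sigma^2,\qquad\Theta_*=\pi_*^2\bar\sigma^2 .
\]
Let $g$ solve $(Qg)_i=\pi_*\sigma_i^2-b_i$. It is unique up to a constant. The two constants of the threshold are
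\begin{equation}\label{crit}
\Delta=\max_ih_i,\qquad \theta_*=\max_{i\in\I_+}g_i-\min_{i\in\I_-}g_i,
\end{equation}
where $\I_+=\{i:h_i=\Delta\}$ and $\I_-=\{i:h_i=0\}$.

The investor sells at $S^n$ and buys at $e^{s_n}S^n$, where $0\le s_n\to0$. We set $\theta_n=n^2s_n-n\Delta$. A portfolio-consumption pair $(\varphi,c)$ consists of the number of shares $\varphi$ and a predictable, pathwise integrable consumption rate $c\ge0$. The process $\varphi=\varphi^\uparrow-\varphi^\downarrow$ is adapted, c\`adl\`ag and of finite variation, with $\varphi_{0-}=0$. For initial wealth $x>0$, discounted cash and liquidation wealth are
\[
\varphi^0_t=x-\int_{[0,t]}\tilde S\,(e^{s_n}d\varphi^\uparrow-d\varphi^\downarrow)-\int_0^t\frac{c_s}{B_s}\,ds,\qquad
V_t=B_t\varphi^0_t+S_t(\varphi_t^+-e^{s_n}\varphi_t^-).
\]
The pair is admissible if $V\ge0$.

\begin{assumption}\label{A2}
The functions $U_1(t,\cdot)$ and $U_2$ are strictly increasing, strictly concave and $C^1$ on $(0,\infty)$, with derivatives tending to $\infty$ at $0$ and to $0$ at $\infty$. The functions $U_1$ and $\partial_xU_1$ are jointly continuous. Both utilities are at most $C(1+x^\alpha)$ for some $\alpha\in(0,1)$.
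\end{assumption}

Only the growth bound is added to the conditions of \cite{LS}. Some restriction of this kind is needed even for random walks \cite{KS}. Both assumptions are in force throughout. Utilities are extended to $0$ by continuity. The value function is
\[
\vartheta^n(x)=\sup J(\varphi,c),\qquad J(\varphi,c)=\E\Bigl[\int_0^TU_1(t,c_t)\,dt+U_2(V_T)\Bigr],
\]
where the supremum is over admissible pairs for which the negative parts of both terms are integrable.

For either utility $U$, let $I$ be the inverse of $U'$ and let $U^*(y)=\sup_x\{U(x)-xy\}$. We have $U^*(y)\ge U(1)-y$ and $yI(y)\le2(U^*(y/2)-U^*(y))$. With the growth bound this gives, uniformly in $t$,
\begin{equation}\label{growth}
|U^*(y)|+yI(y)+|U(I(y))|\le C\bigl(y+y^{-\alpha/(1-\alpha)}\bigr).
\end{equation}
Consider a frictionless Black--Scholes market with interest rate $\bar r$ and squared Sharpe ratio $\Theta\ge0$. Its state price density is
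\begin{equation}\label{H}
H_t=\exp\bigl(-\bar rt-L_t+\tfrac12\Theta t\bigr),\qquad L_t=\Theta t+\sqrt\Theta\,W_t,
\end{equation}
with $W$ a Brownian motion. By the martingale method \cite{KLS} and \eqref{growth}, its value function is
\begin{equation}\label{v}
v(x;\Theta)=\min_{y>0}\Bigl\{xy+\E\Bigl[\int_0^TU_1^*(t,yH_t)\,dt+U_2^*(yH_T)\Bigr]\Bigr\}.
\end{equation}
If $\hat y$ is the minimizer, the optimal consumption and terminal wealth are $I_1(t,\hat yH_t)$ and $I_2(\hat yH_T)$, and together they cost $x$. Merton's value for the limiting stock is $v(x;\Theta_*)$. We also put $v(x;\infty)=\int_0^TU_1(t,\infty)\,dt+U_2(\infty)$, which may be infinite and is an upper bound for $\vartheta^n(x)$.

\begin{lemma}\label{mono}
The function $v(x;\cdot)$ is strictly increasing, and $v(x;\Theta)\to v(x;\infty)$ as $\Theta\to\infty$.
\end{lemma}

\begin{proof}
In law, increasing $\Theta$ multiplies $H_t$ by an independent, nonconstant factor of mean one. Strict convexity of $U^*$ and \eqref{v} give the first claim. For the second, use $x'+A\mathbf 1_{\{H_t\le A^{-2}\}}$ as consumption and, at $t=T$, as terminal wealth. For small $x'>0$ and large $A$ this costs at most $x$, whatever $\Theta$ is. For $t>0$ the indicator tends to one in probability as $\Theta\to\infty$. Now let $A\to\infty$.
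\end{proof}

\section{Martingale approach and main result}

We look for a price inside the spread which touches the ask when the investor buys and the bid when the investor sells. Adding $h/n$ to the log-price removes the drift of order $n$. A further term $G/n^2$ will make the remaining drift equal to $z\sigma_i^2$, where $z$ is the investor's current target proportion.

Fix $\theta\in(-\infty,\infty]$, with $\theta\ge0$ if $\Delta=0$. The spread confines $G_i$ to the nonempty closed interval
\[
K_i=\{u\in\R:\ u\le\theta\text{ if }i\in\I_+,\quad u\ge0\text{ if }i\in\I_-\}.
\]
We write $\Pi_K$ for the projection onto a closed interval $K$.

\begin{lemma}\label{obstacle}
Let $\theta<\theta_*$. For each $z\in\R$ the system
\begin{equation}\label{obs}
G_i=\Pi_{K_i}(q_i),\qquad q_i=\frac{b_i-z\sigma_i^2}{\lambda_i}+\sum_jp_{ij}G_j,\qquad i\in\I,
\end{equation}
has a unique solution $G(z)$. The sets $D_i=\{z:q_i(z)\in K_i\}$ are nonempty closed intervals with empty intersection. If $z$ lies to the left of $D_i$, then $i\in\I_+$ and $G_i(z)=G_i(\Pi_{D_i}z)=\theta$. If $z$ lies to the right of $D_i$, then $i\in\I_-$ and $G_i(z)=G_i(\Pi_{D_i}z)=0$.
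\end{lemma}

\begin{proof}
Let $\tau_i^\pm$ be the mean hitting time of $\I_\pm$ from $i$. It vanishes on $\I_\pm$ and satisfies $\tau_i^\pm=1/\lambda_i+\sum_jp_{ij}\tau_j^\pm$ elsewhere. Let $C=\max_i|b_i-z\sigma_i^2|$. The map $G\mapsto(\Pi_{K_i}(q_i))_i$ is continuous and order preserving. It does not increase the vector $|\theta|+C\tau^+$ and does not decrease the vector $-|\theta|-C\tau^-$. By Brouwer's theorem it has a fixed point between them.

No solution has $q_i\in K_i$ for all $i$. Otherwise $(QG)_i=z\sigma_i^2-b_i$ for all $i$. Averaging over $\nu$ gives $z=\pi_*$, so $G-g$ is constant, and the constraints $G_i\in K_i$ give $\theta_*\le\theta$.

Now let $G,G'$ be solutions for $z\le z'$, and suppose that $A=\max_i(G_i'-G_i)>0$. At a maximizing index,
\[
A\le q_i'-q_i=-\frac{(z'-z)\sigma_i^2}{\lambda_i}+\sum_jp_{ij}(G_j'-G_j)\le A .
\]
Hence $z'=z$, and every $j$ with $p_{ij}>0$ is also maximizing. By irreducibility, $\Pi_{K_i}(q_i+A)-\Pi_{K_i}(q_i)=A$ for all $i$. This forces $q_i\in K_i$ for all $i$, which we have excluded.

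Thus $G(z)$ is unique and nonincreasing in $z$. It is locally bounded and has a closed graph, so it is continuous. Therefore $q_i(\cdot)$ is a continuous, strictly decreasing bijection of $\R$, and $D_i$ is a nonempty closed interval. The second paragraph shows that $\bigcap_iD_i=\emptyset$. To the left of $D_i$ we have $q_i(z)>\sup K_i$, so $i\in\I_+$ and $G_i(z)=\theta$. This extends to the endpoint by continuity. The other side is symmetric.
\end{proof}

For $\theta\ge\theta_*$ we simply put $D_i=\{\pi_*\}$ and $G_i(\pi_*)=g_i-\min_{\I_-}g$. In both cases we define a process $z(\cdot)$ as follows. It starts at $\Pi_{D_{\eps(0)}}\pi_*$, is constant between transitions, and jumps from $z$ to $\Pi_{D_j}z$ when the chain enters $j$. Its values are $\pi_*$ or endpoints of the $D_j$, so $(\eps,z)$ is a finite Markov chain. In each of its states $z\in D_i$, and hence
\begin{equation}\label{gen}
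\lambda_i\sum_jp_{ij}\bigl[G_j(\Pi_{D_j}z)-G_i(z)\bigr]=z\sigma_i^2-b_i .
\end{equation}
By Lemma \ref{obstacle},
\begin{equation}\label{slack}
\begin{aligned}
&z\text{ rises only on entering a state with }i\in\I_+\text{ and }G_i(z)=\theta,\\
&z\text{ falls only on entering a state with }i\in\I_-\text{ and }G_i(z)=0.
\end{aligned}
\end{equation}

The chain $(\eps,z)$ has a unique stationary law. This is clear if $\theta\ge\theta_*$. If $\theta<\theta_*$, note that $\Pi_{D'}\circ\Pi_D$ equals $\Pi_{D\cap D'}$ when the intervals meet, and is constant when they do not. A walk through all regimes therefore ends at a value of $z$ that does not depend on the initial value, so one state is accessible from all others. Denote stationary means by $\langle\cdot\rangle$. Averaging \eqref{gen} gives $\langle z\sigma^2\rangle=\bar b=\pi_*\bar\sigma^2$. We define $\kappa(\theta)\ge0$ and $\Theta(\theta)$ by
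\begin{equation}\label{kappa}
\kappa(\theta)^2=\langle(z-\pi_*)^2\sigma^2\rangle,\qquad
\Theta(\theta)=\langle z^2\sigma^2\rangle=\Theta_*+\kappa(\theta)^2 .
\end{equation}
If $\theta<\theta_*$, some $D_i$ does not contain $\pi_*$. Hence $\kappa(\theta)>0$ if and only if $\theta<\theta_*$. We also put $\Theta(-\infty)=\infty$.

Until Theorem \ref{main} we assume $\theta_n\to\theta$, and write $z_t=z(n^2t)$ and $\Theta=\Theta(\theta)$. For large $n$ and all states $(i,z)$,
\[
0\le\frac{h_i}n+\frac{G_i(z)}{n^2}\le\frac\Delta n+\frac{\theta\wedge\theta_*}{n^2}\le s_n+o(n^{-2}).
\]
Let $\ell_n(i,z)$ be the minimum of $h_i/n+G_i(z)/n^2$ and $s_n$. We define the shadow price and a return process by
\[
\hat S_t=\tilde S_t\exp\ell_n(\eps^n(t),z_t),\qquad L^n_t=\int_0^tz_{s-}\frac{d\hat S_s}{\hat S_{s-}} .
\]
Then $\tilde S\le\hat S\le e^{s_n}\tilde S$. By \eqref{slack}, we have $\ell_n=s_n-o(n^{-2})$ when $z$ has just risen, and $\ell_n=0$ when it has just fallen.

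\begin{lemma}\label{limit}
For large $n$ there is a positive martingale $Z^n$, with $Z^n_0=1$, such that $Z^n\hat S$ is a local martingale and $\sup_{n,t}\E(Z^n_t)^q<\infty$ for every real $q$. With $H^n=Z^n/B^n$ we have the joint convergence in law
\[
(B^n_t,S^n_t,L^n_t,H^n_t)_{t\le T}\Longrightarrow(e^{\bar rt},S^\infty_t,L_t,H_t)_{t\le T}.
\]
Here $H$ is given in terms of $L$ by \eqref{H} and, for independent Brownian motions $W^1,W^2$,
\[
\ln S^\infty_t=(\bar r+\bar b-\tfrac12\bar\sigma^2)t+\bar\sigma W^1_t,\qquad
L_t=\Theta t+\pi_*\bar\sigma W^1_t+\kappa(\theta)W^2_t .
\]
\end{lemma}

\begin{proof}
At a transition from $(i,z)$ to $(j,z')$ with mark $y$, the relative jump of $\hat S$ is
\begin{equation}\label{jump}
\hat Y=\frac{y+h_j-h_i}{n}+\frac1{n^2}\Bigl[G_j(z')-G_i(z)+\frac{(y+h_j-h_i)^2-y^2}{2}\Bigr]+o(n^{-2}),
\end{equation}
uniformly in $y$. Let $\mathrm E$ denote the mean over $(j,y)$ with law $p_{ij}F_i(dy)$. Then $d\hat S/\hat S_-=\hat b\,dt+dM$, where $M$ is a martingale with jumps $O(1/n)$ and predictable variation $\int\hat\sigma^2dt$. By $Qh=-d$, \eqref{sigma} and \eqref{gen},
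\begin{equation}\label{drift}
\hat b=na_i+\mu_i-r_i+n^2\lambda_i\mathrm E\hat Y=z\sigma_i^2+o(1),\qquad
\hat\sigma^2=n^2\lambda_i\mathrm E\hat Y^2=\sigma_i^2+o(1).
\end{equation}

Put $\hat z=\hat b/\hat\sigma^2=z+o(1)$, and let $Z^n$ be the stochastic exponential of $-\int\hat z_-\,dM$. It is positive for large $n$, and the product rule shows that $Z^n\hat S$ has no drift. The relative drift of $(Z^n)^q$ is
\[
n^2\lambda_i\,\mathrm E\bigl[(1-\hat z\hat Y)^q-1+q\hat z\hat Y\bigr]=O(1).
\]
So $e^{-Ct}(Z^n_t)^q$ is a supermartingale for some $C$ independent of $n$. This gives the moment bounds, also at stopping times, and the case $q=2$ shows that $Z^n$ is a martingale.

By the ergodic theorem, $\int_0^tf(\eps^n(s),z_s)\,ds\to t\langle f\rangle$ for every $f$, uniformly in probability. The predictable covariation of $(M,\int z_-dM)$ therefore tends to
\[
t\begin{pmatrix}\bar\sigma^2&\pi_*\bar\sigma^2\\ \pi_*\bar\sigma^2&\Theta\end{pmatrix}.
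\]
Martingales with uniformly vanishing jumps and such covariations converge to a Brownian motion with this covariance \cite[Theorem 7.1.4]{EK}. We can write the limit as $(\bar\sigma W^1,\pi_*\bar\sigma W^1+\kappa W^2)$. The quadratic variation of $M$ differs from $\int\hat\sigma^2dt$ by a martingale of variance $O(n^{-2})$. Expanding the logarithms gives, uniformly in probability,
\[
\ln\hat S_t=(\bar b-\tfrac12\bar\sigma^2)t+M_t+o(1),\qquad
L^n_t=\Theta t+\int_0^tz_-dM+o(1),
\]
and $\ln Z^n_t=-L^n_t+\frac12\Theta t+o(1)$. Since $\ell_n\to0$ and $\ln B^n_t\to\bar rt$, the lemma follows.
\end{proof}

For any pair $(\varphi,c)$, integration by parts shows that the shadow wealth $X=\varphi^0+\varphi\hat S$ satisfies
\begin{equation}\label{X}
\frac{V_t}{B_t}\le X_t=x+\int_0^t\varphi_{s-}\,d\hat S_s-\int_0^t\frac{c_s}{B_s}\,ds-\mathcal C_t .
\end{equation}
Here $\mathcal C_t=\int_{[0,t]}(e^{s_n}\tilde S-\hat S)\,d\varphi^\uparrow+\int_{[0,t]}(\hat S-\tilde S)\,d\varphi^\downarrow\ge0$ is the cost of trading, measured against the shadow price.

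\begin{proposition}\label{budget}
Every admissible pair satisfies $\E\bigl[\int_0^TH^n_tc_t\,dt+H^n_TV_T\bigr]\le x$.
\end{proposition}

\begin{proof}
The process $Z^n(x+\int\varphi_-d\hat S)$ is a local martingale. It is nonnegative by \eqref{X}, and hence a supermartingale. So $\E[Z^n_T(V_T/B_T+\int_0^Tc_t/B_t\,dt)]\le x$, and we conclude because $Z^n$ is a martingale.
\end{proof}

\begin{lemma}\label{lower}
We have $\liminf_n\vartheta^n(x)\ge v(x;\Theta)$.
\end{lemma}

\begin{proof}
We first simplify the target. For $y>\hat y$, the discounted claims $e^{-\bar rt}I_1(t,yH_t)$ and $e^{-\bar rT}I_2(yH_T)$ cost less than $x$. They are increasing functions of $L_t$ and $L_T$. Make these functions constant outside a large interval, and then mollify them. By \eqref{growth} and dominated convergence, we obtain functions $f_1(t,l)$ and $f_2(l)$ with the following properties. They are nondecreasing in $l$, bounded, and bounded away from zero, with bounded continuous $l$-derivatives of all orders. The utility
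\[
J_f=\E\Bigl[\int_0^TU_1\bigl(t,e^{\bar rt}f_1(t,L_t)\bigr)dt+U_2\bigl(e^{\bar rT}f_2(L_T)\bigr)\Bigr]
\]
is as close to $v(x;\Theta)$ as we wish. Finally, the cost is less than $x$. By Girsanov's theorem this cost is $w(0,0)$, where
\[
w(t,l)=\E\Bigl[f_2(l+\sqrt\Theta\,W_{T-t})+\int_t^Tf_1(s,l+\sqrt\Theta\,W_{s-t})\,ds\Bigr]>0 .
\]
Write $x=w(0,0)+3x_0$. The derivative $w_l$ is bounded and nonnegative, and It\^o's formula gives
\begin{equation}\label{ito}
w(t,L_t)+\int_0^tf_1(s,L_s)\,ds=w(0,0)+\int_0^tw_l(s,L_s)\,dL_s .
\end{equation}

Next we define a strategy in the $n$-th market. Fix $\eta\in(0,1)$ and a grid $t_k=kT/N$. On $[t_k,t_{k+1})$, with $T$ included in the last interval, put
\[
\xi_k=w_l(t_k,L^n_{t_k}),\qquad\varphi_t=\frac{\xi_kz_t}{\hat S_{t_k}},\qquad
c_t=B_tf_1(t,L^n_{t-}),\qquad R_t=\frac{\hat S_t}{\hat S_{t_k}} .
\]
Follow this pair until the first time $\zeta$ at which $|R_t-1|>\eta$ or $X_t<2x_0$. If $\zeta\le T$, liquidate at $\zeta$ and consume at rate $x_0B_t/(2T)$ afterwards.

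Up to and including $\zeta$, the position $|\varphi\hat S|$ is bounded by a constant. A trade at a grid date therefore adds $O(s_n)$ to $\mathcal C$. Since $\xi_k\ge0$, between grid dates we buy only when $z$ rises and sell only when $z$ falls. Each such trade adds $o(n^{-2})$ to $\mathcal C$, and their expected number is $O(n^2)$. Hence $\E\,\mathcal C_{\zeta\wedge T}\to0$, where we do not count the liquidation.

The jumps of $X$ on $[0,\zeta]$ and the cost of liquidation are bounded by deterministic quantities that tend to zero. So for large $n$ we have $V/B\ge x_0$ up to $\zeta$, and $V/B\ge x_0/2$ afterwards. The pair is admissible, and its consumption and terminal wealth have a positive lower bound that does not depend on $n$, $N$ or $\eta$.

By \eqref{X}, for $t\le\zeta\wedge T$ and before any liquidation,
\[
X_t=3x_0+w(t,L^n_t)+E^1_t+E^2_t-\mathcal C_t,
\]
where
\begin{align*}
E^1_t&=w(0,0)+\sum_k\xi_k\bigl(L^n_{t_{k+1}\wedge t}-L^n_{t_k\wedge t}\bigr)-\int_0^tf_1(s,L^n_s)\,ds-w(t,L^n_t),\\
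E^2_t&=\sum_k\xi_k\int_{t_k\wedge t}^{t_{k+1}\wedge t}(R_{s-}-1)\,dL^n_s .
\end{align*}
As $n\to\infty$, $\sup_t|E^1_t|$ converges in law to the same functional of $L$. By \eqref{ito}, this limit tends to zero in probability as $N\to\infty$. In the same iterated limit $\sup_t|R_t-1|\to0$ in probability, because $\ln\hat S$ converges to a continuous process. The drift and variance rates of $L^n$ are bounded, so Doob's inequality gives $\E\sup_{t\le\zeta\wedge T}|E^2_t|\le C\eta$, with $C$ independent of $n$ and $N$.

Let $n\to\infty$, $N\to\infty$ and $\eta\to0$, in this order. With probability tending to one, $\sup_t|R_t-1|<\eta$ and $|E^1|+|E^2|+\mathcal C<x_0$ on $[0,\zeta\wedge T]$. On this event the strategy is never stopped, and $V_T\ge B_Tf_2(L^n_T)$. Off this event the utility is uniformly bounded below. Lemma \ref{limit} now gives $\liminf_n\vartheta^n(x)\ge J_f$.
\end{proof}

We come to the main result.

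\begin{theorem}\label{main}
Let Assumptions \ref{A1} and \ref{A2} hold, let $x>0$, and let $0\le s_n\to0$.
\begin{itemize}
\item[(a)] If $\theta_n\to\theta\in[-\infty,\infty]$, then $\vartheta^n(x)\to v(x;\Theta(\theta))$.
\item[(b)] The values $\vartheta^n(x)$ converge to Merton's value $v(x;\Theta_*)$ if and only if
\[
\liminf_{n\to\infty}\,n^2\Bigl(s_n-\frac\Delta n\Bigr)\ge\theta_* .
\]
\item[(c)] Let $\theta_n\to\theta>-\infty$, and let $V^n_T$ be the terminal wealths of admissible pairs with $\vartheta^n(x)-J(\varphi^n,c^n)\to0$. Then $(S^n,V^n_T)\Rightarrow(S^\infty,I_2(\hat yH_T))$, with $S^\infty$ and $H$ as in Lemma \ref{limit}.
\end{itemize}
\end{theorem}

\begin{proof}
Suppose first that $\theta>-\infty$. The inequality $U(x)\le U^*(y)+xy$ and Proposition \ref{budget} give, for every pair in the definition of $\vartheta^n$,
\begin{equation}\label{upper}
J(\varphi,c)\le x\hat y+\E\Bigl[\int_0^TU_1^*(t,\hat yH^n_t)\,dt+U_2^*(\hat yH^n_T)\Bigr].
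\end{equation}
By \eqref{growth} and Lemma \ref{limit}, the integrands converge in law and are bounded in $L^2$. So the right side tends to $v(x;\Theta(\theta))$. With Lemma \ref{lower} this proves (a) for $\theta>-\infty$.

If $\theta=-\infty$, then $\Delta>0$. For each real $\theta'$ we eventually have $s_n\le\Delta/n+\theta'/n^2$. The value is nonincreasing in the spread, so $\liminf\vartheta^n(x)\ge v(x;\Theta(\theta'))$. Theorem \ref{commute} below, whose proof uses only the chain $(\eps,z)$, shows that $\Theta(\theta')\to\infty$ as $\theta'\to-\infty$. Lemma \ref{mono} completes (a).

Part (b) follows by passing to subsequences, since $v(x;\cdot)$ is strictly increasing and $\Theta(\theta)>\Theta_*$ exactly when $\theta<\theta_*$.

For (c), the nonnegative variable $U_2^*(\hat yH^n_T)+\hat yH^n_TV^n_T-U_2(V^n_T)$ has expectation at most the gap in \eqref{upper}, which tends to zero. The laws of $H^n_T$ are tight in $(0,\infty)$ and $U_2$ is strictly concave. Hence $V^n_T-I_2(\hat yH^n_T)\to0$ in probability, and Lemma \ref{limit} applies.
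\end{proof}

\begin{remark}
For $-\infty<\theta<\theta_*$ the limit is the optimal value in a market with the stock $S^\infty$ and a second asset, driven by $W^2$, with Sharpe ratio $\kappa(\theta)$. By (c), the limiting terminal wealth is then not a function of the limiting price path.
\end{remark}

\section{The second asset and telegraph processes}

We now compute $\kappa$. Let $\theta<\theta_*$, and choose regimes $i_+\in\I_+$ and $i_-\in\I_-$ attaining the extrema of $g$ in \eqref{crit}. They are distinct: this is clear if $\Delta>0$, and otherwise $\theta_*>\theta\ge0$. Let $\tau$ be the mean time that $\eps(\cdot)$ takes to go from $i_+$ to $i_-$ and back. Let $\chi(t)=1$ if the most recently visited of the two is $i_+$, and $\chi(t)=0$ otherwise. We use $\langle\cdot\rangle$ also for a stationary law of $(\eps,z,\chi)$. The numbers
\[
\Sigma_+=\langle\chi\sigma^2\rangle,\qquad\Sigma_-=\bar\sigma^2-\Sigma_+
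\]
are positive and do not depend on $\theta$.

\begin{theorem}\label{commute}
Let $\theta<\theta_*$, with $\theta\ge0$ if $\Delta=0$. Then
\[
\kappa(\theta)\ge\frac{\theta_*-\theta}{\tau}\Bigl(\frac1{\Sigma_+}+\frac1{\Sigma_-}\Bigr)^{1/2}.
\]
Equality holds if $h$ has a unique maximizer and a unique minimizer, and also if $m=2$.
\end{theorem}

\begin{proof}
By \eqref{gen}, the bounded process $\tilde G_t=G_{\eps(t)}(z(t))-g_{\eps(t)}$ has drift $(z-\pi_*)\sigma^2$. It is at most $\theta-g_{i_+}$ in regime $i_+$ and at least $-g_{i_-}$ in regime $i_-$. So it gains at least $\theta_*-\theta$ on each passage from $i_+$ to $i_-$. Up to a bounded term, $\int_0^t\chi(s-)\,d\tilde G_s$ is the sum of these gains over completed passages. Take expectations and divide by $t$. The elementary renewal theorem gives
\begin{equation}\label{flux}
A:=\langle\chi(z-\pi_*)\sigma^2\rangle\ge\frac{\theta_*-\theta}{\tau}.
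\end{equation}
Since $\langle(z-\pi_*)\sigma^2\rangle=0$, the same mean with $1-\chi$ in place of $\chi$ equals $-A$. The Cauchy--Schwarz inequality on $\{\chi=1\}$ and on $\{\chi=0\}$ yields $\kappa^2\ge A^2/\Sigma_++A^2/\Sigma_-$.

In the two special cases, $D_i=\R$ for $i\ne i_\pm$, so $D_{i_+}$ and $D_{i_-}$ are disjoint. Under the stationary law, $z$ then alternates between their two facing endpoints and is a function of $\chi$. This gives equality in the Cauchy--Schwarz inequality. As $A>0$, the larger value of $z$ belongs to $\chi=1$. By \eqref{slack}, every passage starts with $G=\theta$ and ends with $G=0$, so \eqref{flux} is an equality too.
\end{proof}

For the jump-telegraph model all constants are explicit.

\begin{corollary}\label{two}
Let $m=2$. Label the regimes so that $d_0\ge0$, and so that $b_0\ge\pi_*\sigma_0^2$ if $d_0=0$. Then
\[
\Delta=\frac{d_0}{\lambda_0},\qquad
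\sigma_0^2=\lambda_0\int(y-\Delta)^2F_0(dy),\qquad
\sigma_1^2=\lambda_1\int(y+\Delta)^2F_1(dy),\qquad
\theta_*=\frac{b_0-\pi_*\sigma_0^2}{\lambda_0},
\]
and
\[
\Theta(\theta)=\Theta_*+\frac{\lambda_0\lambda_1}{\lambda_0+\lambda_1}\Bigl(\frac{\lambda_0}{\sigma_0^2}+\frac{\lambda_1}{\sigma_1^2}\Bigr)\bigl((\theta_*-\theta)^+\bigr)^2 .
\]
\end{corollary}

\begin{proof}
The Poisson equations give $h_0-h_1=d_0/\lambda_0$ and $g_0-g_1=(b_0-\pi_*\sigma_0^2)/\lambda_0$. Apply Theorem \ref{commute} with $i_+=0$, $\tau=1/\lambda_0+1/\lambda_1$, $\Sigma_+=\sigma_0^2/(\lambda_0\tau)$ and $\Sigma_-=\sigma_1^2/(\lambda_1\tau)$.
\end{proof}

The next corollary describes the frictionless problem of \cite{LS} under Kac's scaling, for any number of regimes.

\begin{corollary}
Let $s_n=0$. If $d\ne0$, then $\vartheta^n(x)\to v(x;\infty)$. If $d=0$, then $\vartheta^n(x)\to v(x;\Theta)$ with $\Theta=\sum_i\nu_i(\mu_i-r_i)^2/\sigma_i^2$. The same limits hold if all admissible predictable portfolio proportions are allowed.
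\end{corollary}

\begin{proof}
If $d\ne0$, then $\Delta>0$ and $\theta_n\to-\infty$. If $d=0$, then $h=0$, $\theta=0$ and $b_i=\mu_i-r_i$. Hence $G=0$ and $D_i=\{b_i/\sigma_i^2\}$, and \eqref{kappa} gives $\Theta$. In this case $\hat S=\tilde S$, and the proof of Proposition \ref{budget} applies to predictable portfolios. For $d\ne0$ the upper bound is trivial. The strategies of Lemma \ref{lower} keep wealth away from zero, so they are described by locally bounded predictable proportions.
\end{proof}

When $d=0$ the gain over Merton's value comes only from adapting the portfolio to the regime. For fast-switching diffusions this effect is known from \cite{BR}.

\section{Examples}

\subsection{Logarithmic utility}

In the Black--Scholes model a small spread $s$ lowers the optimal growth rate, to leading order, by $\frac12\bar\sigma^2(\frac34\pi_*^2(1-\pi_*)^2s)^{2/3}$; see \cite{GGMS,JS}. In our model the investor can wait for $\I_+$ before buying and for $\I_-$ before selling. The next theorem shows that this removes exactly $\Delta/n$ from the spread. Its proof adapts the quartic test function used for small costs in \cite{JS}.

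\begin{theorem}\label{log}
Let Assumption \ref{A1} hold, let $U_1(t,x)=U_2(x)=\ln x$, and let $\pi_*\notin\{0,1\}$. Suppose that $e_n=s_n-\Delta/n$ satisfies $e_n\to0$ and $n^{3/2}e_n\to\infty$. Then
\[
\vartheta^n(x)=(T+1)\ln\frac{x}{T+1}+\Bigl(T+\frac{T^2}2\Bigr)\Bigl[\bar r+\frac{\Theta_*}2-\frac{\bar\sigma^2}2\Bigl(\frac34\pi_*^2(1-\pi_*)^2e_n\Bigr)^{2/3}\Bigr]+o(e_n^{2/3}).
\]
\end{theorem}

\begin{proof}
In this proof we take $\hat S=\tilde S\exp(h_{\eps^n}/n+g_{\eps^n}/n^2+e_n/2)$. The remainder in \eqref{jump} is now $O(n^{-3})$, so \eqref{drift} holds with $z=\pi_*$ and errors $O(1/n)$. Since $n^{-2}=o(e_n)$, there are numbers $\rho^\pm=(1+o(1))e_n/2$ with two properties. In every regime, the discounted ask is at least $(1+\rho^-)\hat S$ and the discounted bid is at most $(1-\rho^-)\hat S$. In $\I_+$ the ask is at most $(1+\rho^+)\hat S$, and in $\I_-$ the bid is at least $(1-\rho^+)\hat S$.

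\emph{A test function.} Let $\rho$ be either of $\rho^\pm$, and put $\omega=\pi_*(1-\pi_*)$ and $\delta=(3\omega^2\rho/2)^{1/3}$. Both $1/n$ and $s_n$ are $o(\delta^2)$. On the band $|p-\pi_*|\le\delta$ define
\[
\psi(p)=\omega^{-2}\bigl[\tfrac13(p-\pi_*)^3-\delta^2(p-\pi_*)\bigr].
\]
This decreases from $\rho$ to $-\rho$, and we extend it by these constants to a $C^1$ function on $\R$. For cash $u$ and stock value $y$ in the cone $u+y>\rho|y|$, put $p=y/(u+y)$ and
\[
\Psi(u,y)=\ln(u+y)+\Phi(p),\qquad\Phi(p)=\int_{\pi_*}^p\frac{\psi(q)}{1+q\psi(q)}\,dq .
\]
Differentiation gives
\begin{equation}\label{Psi}
\Psi_u=\frac1{u+(1+\psi(p))y},\qquad\Psi_y=(1+\psi(p))\Psi_u,\qquad\Psi=-\ln\Psi_u+O(\rho).
\end{equation}
The last remainder is constant on each side of the band. Hence buying at $(1+\rho)\hat S$ or selling at $(1-\rho)\hat S$ never increases $\Psi$. Purchases to the left of the band and sales to the right of it leave $\Psi$ unchanged.

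Without trading or consumption, the drift of $\Psi$ in regime $i$ is
\[
\mathcal G\Psi=\hat b\,y\Psi_y+n^2\lambda_i\,\mathrm E\bigl[\Psi(u,y(1+\hat Y))-\Psi-y\hat Y\Psi_y\bigr].
\]
For bounded $p$ we have $\Phi'=O(\rho)$ and $\Phi''=\psi'+O(\rho)$, and $\Phi''$ is Lipschitz uniformly in $n$. For $|p-\pi_*|\le1$, Taylor's formula therefore gives
\begin{align*}
\mathcal G\Psi&=\sigma_i^2\bigl[\pi_*p-\tfrac12p^2+\tfrac12p^2(1-p)^2\psi'(p)\bigr]+O(\rho+1/n)\\
&=\tfrac12\sigma_i^2\bigl[\pi_*^2-\max\{(p-\pi_*)^2,\delta^2\}\bigr]+O(\delta^3+1/n).
\end{align*}

Now let $|p-\pi_*|>1$, and suppose that jumps almost surely keep the position in the cone. A jump sends $p$ to $p(1+\hat Y)/(1+p\hat Y)$. This map is increasing and moves $\pi_*\pm1$ by $O(1/n)$, so the position stays on the same side of the band. There $\Psi=\ln(u+(1\mp\rho)y)+\text{const}$, and $\mathcal G\Psi=\Gamma_n(\tilde p)$ with
\[
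\Gamma_n(q)=\hat bq+n^2\lambda_i\,\mathrm E[\ln(1+q\hat Y)-q\hat Y],\qquad
\tilde p=\frac{(1\mp\rho)p}{1\mp\rho p},\qquad|\tilde p-\pi_*|\ge\tfrac12 .
\]
The function $\Gamma_n$ is concave and tends pointwise to $\sigma_i^2(\pi_*q-q^2/2)$. For large $n$ it follows that $\Gamma_n(\tilde p)\le\max\Gamma_n(\pi_*\pm\frac12)=\frac12\sigma_i^2(\pi_*^2-\frac14)+o(1)$. Altogether, uniformly in $p$,
\begin{equation}\label{G}
\mathcal G\Psi\le\tfrac12\sigma_i^2(\pi_*^2-\delta^2)+o(\delta^2),\quad
\text{with equality if }|p-\pi_*|\le\delta+n^{-3/4}.
\end{equation}

\emph{Upper bound.} Take $\rho=\rho^-$, a pair in the definition of $\vartheta^n$, and $\eta>0$. Put $u_t=\varphi^0_t+\eta$, $y_t=\varphi_t\hat S_t$ and $k_t=T+1-t$. Trading cannot raise the liquidation wealth, so $u+y-\rho|y|\ge\eta$ both before and after each trade. In particular $\Psi$ is bounded below, and positions from which a jump can leave the cone are held for a null set of times. Consider
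\[
A_t=k_t\bigl(\Psi(u_t,y_t)-\ln k_t\bigr)+\int_0^t\ln(c_s/B_s)\,ds .
\]
Trades do not increase $A$. We have $\ln c-kc\Psi_u\le-\ln(k\Psi_u)-1$ for all $c>0$. By It\^o's formula and \eqref{Psi}, the drift of $A$ is therefore at most $k_t\mathcal G\Psi+O(\rho)$. Also, $A$ is bounded below by an integrable variable. Localization, Fatou's lemma and \eqref{G} give
\[
\E A_T\le(T+1)\ln\frac{x+\eta}{T+1}+\frac{\pi_*^2-\delta^2}2\,\E\int_0^Tk_t\sigma^2_{\eps^n(t)}\,dt+o(\delta^2).
\]
By \eqref{Psi}, $\Psi(u_T,y_T)\ge\ln(V_T/B_T)-O(\rho)$. Hence $J\le\E A_T+\E\int_0^Tk_tr_{\eps^n(t)}dt+O(\rho)$. The chain mixes exponentially fast, so $r$ and $\sigma^2$ can be replaced by their averages with error $O(n^{-2})$. As $\int_0^Tk_t\,dt=T+T^2/2$, letting $\eta\to0$ gives the upper bound.

\emph{Lower bound.} Take $\rho=\rho^+$. We first invest one unit of wealth without consumption, starting with a trade to $p=\pi_*$. On each transition into $\I_+$ with $p<\pi_*-\delta$, buy until $p=\pi_*-\delta$. On each transition into $\I_-$ with $p>\pi_*+\delta$, sell until $p=\pi_*+\delta$. Book these trades at $(1\pm\rho)\hat S$ and set the savings aside. Liquidate at the first time $\zeta$ at which $|p-\pi_*|>\delta+n^{-3/4}$. Since $p$ stays bounded, the portfolio is admissible, and entry and liquidation each cost a fraction $O(s_n)$ of wealth.

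Apart from trades, $p$ moves by $O(1/n)$ at a transition and at speed $O(n)$ in between. So $\zeta\le T$ requires a stretch with no transition into $\I_-$, or none into $\I_+$, that contains at least $n^{1/4}/C$ transitions or lasts at least $n^{1/4-2}/C$. For the unscaled chain, the duration of such a stretch and its number of transitions have exponential tails. The expected number of stretches in $[0,T]$ is $O(n^2)$. Hence $\zeta\le T$ has probability $O(n^2e^{-n^{1/4}/C'})$.

The trades after entry and before liquidation leave $\Psi$ unchanged. By the equality in \eqref{G}, the liquidation wealth $V^1$ of this portfolio satisfies, uniformly in $t\le T$,
\[
\E\ln V^1_t\ge\bigl[\bar r+\tfrac12\bar\sigma^2(\pi_*^2-\delta^2)\bigr]t-o(\delta^2).
\]
Finally, hold $x(1-t/(T+1))$ units of this portfolio at time $t$, and consume $c_t=xV^1_{t-}/(T+1)$ from the proceeds of running it down. Netting opposite trades can only lower the costs, so terminal wealth is at least $xV^1_T/(T+1)$. Integrating the last display gives the lower bound.
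\end{proof}

\begin{remark}
For $s_n=s/n$ with $s>\Delta$, the Black--Scholes formula overstates the loss by the factor $(s/(s-\Delta))^{2/3}$. In the range $n^{-2}\ll e_n=O(n^{-3/2})$, Theorem \ref{main} gives convergence, but we have not determined the rate.
\end{remark}

\subsection{Fractional power utility}

The closed-form solution for power utility in \cite{LS} requires an additional equation between the model parameters. The limiting value needs no such equation.

\begin{corollary}
Let Assumption \ref{A1} hold, let $U_1(t,x)=U_2(x)=x^\alpha/\alpha$ with $\alpha\in(0,1)$, and let $\theta_n\to\theta>-\infty$. Then
\[
\vartheta^n(x)\longrightarrow\frac{x^\alpha}\alpha\Bigl(\int_0^Te^{\beta t}dt+e^{\beta T}\Bigr)^{1-\alpha},\qquad
\beta=\frac\alpha{1-\alpha}\Bigl(\bar r+\frac{\Theta_*+\kappa(\theta)^2}{2(1-\alpha)}\Bigr).
\]
\end{corollary}

\begin{proof}
Use Theorem \ref{main}, formula \eqref{v}, and $\E H_t^{-\alpha/(1-\alpha)}=e^{\beta t}$.
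\end{proof}

\begin{example}
Let the log-price be Kac's original telegraph process with a constant trend. Thus $m=2$, all marks are zero, $\lambda_0=\lambda_1=\lambda$, $a_0=-a_1=a>0$, and $\mu_i$ and $r_i$ do not depend on $i$. Corollary \ref{two} gives
\[
\Delta=\frac a\lambda,\qquad\bar\sigma^2=\frac{a^2}\lambda,\qquad\theta_*=0,\qquad
\kappa(\theta)=\frac{\lambda\max\{-\theta,0\}}{\bar\sigma}.
\]
The critical spread $\Delta/n$ is the speed $na$ divided by the switching rate $n^2\lambda$. So the value converges to Merton's exactly when the spread is at least the mean free path of the log-price, up to $o(n^{-2})$.
\end{example}

\end{document}
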